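# Pareto-Optimality and the Value of Uncorrelated Predictions in One-Max Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-max search, a trader watches prices in $[1,\theta]$ and must irrevocably accept one of them. Learning-augmented algorithms use a prediction of the maximum price, and their guarantees depend on its accuracy. We study predictions that have the right distribution but are independent of the input, as past maxima are when trading windows are i.i.d. For the ratio of expectations, one such sample improves the optimal deterministic guarantee from $\theta^{-1/2}$ to $\Theta(\theta^{-1/3})$, although no Pareto-optimal algorithm exceeds $2\theta^{-1/2}$. More generally, we determine the trade-off between consistency $c$, robustness $r$ and the guarantee $\sigma$ obtained from $m$ samples. Its new constraint is $cr\sigma^2\theta^2\le 4m$, and the constant $4$ is sharp. For the expected ratio, the conflict essentially disappears. We give a Pareto-optimal algorithm whose inverse guarantee from one sample, which we compute exactly, is within an additive $1/2$ of the best possible with full knowledge of the distribution.

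## 1 Introduction

A learning-augmented algorithm receives a prediction about its input [LV21, PSK18]. It is evaluated by its *consistency*, the guarantee when the prediction is correct, and by its *robustness*, the guarantee when the prediction is arbitrary. Intermediate situations are usually described through the size of the prediction error.

This programme is well developed for *one-max search*, in which an algorithm accepts one price from a sequence in $[1,\theta]$ and is compared with the maximum price. Without predictions, the optimal deterministic ratio is $\theta^{-1/2}$ [EFKT01]. With a prediction of the maximum, the Pareto front of consistency $c$ and robustness $r$ is $cr\theta=1$ [SLHWT21]. Benomar, Croissant, Perchet and Angelopoulos [BCPA25] attained this front with deterministic algorithms whose performance degrades smoothly with the error.

The same authors analysed their algorithms when both the prices and the prediction are random. They observed that a prediction can help even if it is independent of the prices. Their bounds concern a given algorithm and given distributions, so they do not say what can be guaranteed when the distribution is unknown. This matters for the naive predictor of their experiments, the maximum of the previous trading window. If windows are independent and identically distributed, this prediction has exactly the right law, yet it may be wrong by a factor $\theta$.

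This leads to the question we study: *how much can a deterministic algorithm gain from predictions that are correctly distributed but independent of the input, and how much consistency and robustness must it give up in exchange?*

### 1.1 Main contributions

We answer the question for both usual stochastic criteria, with no assumption on the distribution.

For the ratio of expectations, which is the main criterion of [BCPA25], let $\sigma$ be the worst-case guarantee from $m$ samples. Every deterministic algorithm satisfies
$$cr\sigma^2\theta^2\le 4m .$$
Together with the classical constraints, this inequality describes all achievable triples $(c,r,\sigma)$, up to an absolute factor in $\sigma$ and with no loss in $c$ or $r$. Away from the classical constraints and the extreme values of $c$ and $r$, the factor tends to $1$ (Theorems 3.1 and 3.3).

In particular, the optimal guarantee from one sample is $\Theta(\theta^{-1/3})$. To beat the order $\theta^{-1/2}$, an algorithm must leave the Pareto front. A threshold algorithm must also be non-monotone, and ours waits for a high price when the prediction is very low.

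For the expected ratio, we give at every point of the Pareto front a threshold whose guarantee $1/g$ from one sample we compute exactly (Theorem 4.1). No algorithm of the same robustness can guarantee $1/(g-\frac12)$, even if it knows the distribution (Theorem 4.2). As a special case, using the sample itself as the threshold is $1$-consistent, and its inverse guarantee is within $1/2$ of the optimal *randomised* competitive ratio.

### 1.2 Related work

**One-max search with predictions.** Our model is the independent model of [BCPA25, Section 4.2], with equal and unknown marginals. Error-dependent guarantees also appear in [AKZ22]. In [ADM25], the algorithm receives a predicted distribution. Kleer and Noordenbos [KN25] assume that the law of the maximum is known, and identify the best deterministic rule with monopoly pricing. Our algorithms see only samples from that law.

**Pricing from samples.** Posting a sample as the price, and its analysis by symmetry, are due to [DRY15]. Empirical revenue maximisation is analysed in [DRY15, HMR18]. For values in $[1,\theta]$, near-optimal revenue requires a number of samples roughly linear in $\theta$, because of rare high values [HMR18]. Rare high values also drive our hard instances, but our bounds cover every sample size. Randomly inflating the sample is known to help for regular distributions [FILS15].

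The closest work is that of Kleer, van Leeuwaarden and Noordenbos [KLN26], who compare sample-based prices with the mean value. Under hazard-rate assumptions, they show that posting the sample is the best deterministic single-sample rule. In our setting, which has no such assumptions, that rule is polynomially suboptimal for the same benchmark. These works do not impose consistency or robustness.

**Samples and randomness in online algorithms.** Single-sample prophet inequalities [RWW20] assume independent prices, whereas our prices may be arbitrarily correlated. One step of our algorithm extracts a coin from the order of the samples. This idea is due to von Neumann [vN51] and Elias [Eli72].

## 2 Preliminaries

Fix $\theta>1$. The input is a finite sequence $p$ of prices in $[1,\theta]$, with maximum $p^*$. The algorithm sees the prices one at a time and may accept the current one. Its payoff is the accepted price, or $1$ if it accepts none. Beforehand, it receives predictions $y\in[1,\theta]^m$, where $m\ge1$. Algorithms are deterministic and measurable. The consistency and robustness of $\mathsf A$ are
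$$c(\mathsf A)=\inf_p\frac{\mathsf A(p,(p^*,\dots,p^*))}{p^*},\qquad r(\mathsf A)=\inf_{p,y}\frac{\mathsf A(p,y)}{p^*}.$$
We say that $\mathsf A$ is $c$-consistent if $c(\mathsf A)\ge c$, and $r$-robust if $r(\mathsf A)\ge r$. Every algorithm satisfies $c(\mathsf A)r(\mathsf A)\theta\le1$ [SLHWT21], and it is *Pareto-optimal* if equality holds.

The threshold algorithm $\mathsf A_\Phi$ accepts the first price that is at least $\Phi(y)$. Its payoff is at least $h(\Phi(y),p^*)$, where
$$h(t,x):=1+(t-1)\mathbf 1_{\{x\ge t\}} .$$
For $m=1$ and $r\in[\theta^{-1},\theta^{-1/2}]$, [BCPA25, Theorem 3.1] states that $\mathsf A_\Phi$ is Pareto-optimal with robustness $r$ if and only if
$$r\theta\le\Phi(y)\le \frac1r\ \text{ for all }y,\qquad \frac{y}{r\theta}\le\Phi(y)\le y\ \text{ for all }y\ge r\theta. \tag{1}$$

A *sampled instance* consists of a random price sequence $P$ and predictions $Y=(Y_1,\dots,Y_m)$. The maximum $P^*$ has an arbitrary law $F$, unknown to the algorithm. The $Y_i$ are i.i.d. with law $F$ and independent of $P$. Taking infima over all sampled instances, we define
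$$\sigma(\mathsf A)=\inf\frac{\mathbb E[\mathsf A(P,Y)]}{\mathbb E[P^*]},\qquad \bar\sigma(\mathsf A)=\inf\mathbb E\left[\frac{\mathsf A(P,Y)}{P^*}\right].$$
Both quantities lie in $[r(\mathsf A),c(\mathsf A)]$, since samples from a point mass are perfect predictions. By linearity, both guarantees extend to mixtures of sampled instances. They therefore cover any forecaster that samples from the true conditional law of $P^*$ given its observations.

## 3 The Ratio of Expectations

We first establish a constraint that every algorithm obeys. We then explain how to use a single sample, and extend the idea to a family of algorithms matching the constraint.

**Theorem 3.1.** *For any algorithm $\mathsf A$ with $m$ predictions, the values $c=c(\mathsf A)$, $r=r(\mathsf A)$ and $\sigma=\sigma(\mathsf A)$ satisfy*
$$cr\sigma^2\theta^2\le 4m\qquad\text{and}\qquad \sigma\ln\theta\le2 .$$

The second inequality is the familiar logarithmic barrier. The first can be written as $\sigma\sqrt\theta\le2\sqrt{m/(cr\theta)}$. Thus, for fixed $m$, the improvement over $\theta^{-1/2}$ is limited by how far the algorithm lies from the Pareto front.

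### 3.1 A single sample

Suppose that we aim for the ratio $\theta^{-1/3}$. The default payoff already covers maxima below $\theta^{1/3}$. A sample in this range therefore leaves the threshold free to protect against a rare large maximum.

**Proposition 3.2.** *Let $m=1$. The threshold*
$$\Phi(y)=\begin{cases}\theta^{2/3}&\text{if }y<\theta^{1/3},\\ y&\text{otherwise}\end{cases}$$
*satisfies $\sigma(\mathsf A_\Phi)\ge(\sqrt3-1)\,\theta^{-1/3}$. Every non-decreasing threshold has $\sigma\le(1+\sqrt2)\,\theta^{-1/2}$.*

Since $c\ge\sigma$ and $r\ge1/\theta$, Theorem 3.1 gives $\sigma\le4^{1/3}\theta^{-1/3}$ for every single-sample algorithm. The rule above is therefore optimal up to a factor $2.2$, for all $\theta$.

### 3.2 The full trade-off

Call a target $(c,r,s)$ *admissible* if $\theta^{-1}\le r\le\theta^{-1/2}\le s\le c\le1$ and
$$cr\theta\le1,\qquad crs^2\theta^2\le4m,\qquad s\ln\theta\le2 .$$
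The three displayed conditions are necessary for achieving $\sigma\ge s$ with consistency $c$ and robustness $r$. Requiring $s\ge\theta^{-1/2}$ only removes dominated targets.

Set $a=1/c$ and $b=1/r$. Choose a parameter $K$ such that
$$1\le K\le a,\qquad Ka\le b,\qquad T:=Ks\theta\le b. \tag{2}$$
The choice $K=1$ is always allowed. Given the predictions, define
$$\hat S(t)=\frac{\#\{i:y_i\ge t\}}{m},\qquad \hat R=\max_{t\in[a,b]}t\hat S(t),$$
and let $\hat t$ be the largest maximiser. Let $I=\{i:y_i\ge a\}$ and $\ell=|I|$. Call $I$ *early* if it is among the first $\lfloor\frac12\binom m\ell\rfloor$ subsets of size $\ell$ in lexicographic order. Our threshold is
$$\Phi_K(y)=\begin{cases}
\hat t&\text{(i) if }\hat R\ge Ka,\\
a&\text{(ii) if }\hat R<Ka\text{ and }\ell=m,\\
T&\text{(iii) if }\ell=0,\\
T\text{ if $I$ is early, else }\hat t&\text{(iv) if }\hat R<Ka\text{ and }0<\ell<m.
\end{cases} \tag{3}$$
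The rule uses the empirically best threshold when this promises a large payoff. If all samples are low, it uses the protective threshold $T$. When the evidence is mixed, the order of the samples decides between the two.

**Theorem 3.3.** *Let $(c,r,s)$ be admissible.*

*(a) There is a $c$-consistent and $r$-robust threshold algorithm with $\sigma\ge s/161$.*

*(b) There is such an algorithm with $\sigma\ge(1-123\,\delta^{1/3})\,s$, where*
$$\delta:=\max\{c\ln\theta,\ (r\theta)^{-1/2},\ sr\theta\}.$$

We have not optimised the numerical constants. Choosing the best $c$ gives the value of $m$ samples at each robustness level.

**Corollary 3.4.** *For $r\in[\theta^{-1},\theta^{-1/2}]$, let $\sigma_m^*(r)$ be the supremum of $\sigma$ over $r$-robust algorithms. Then*
$$\frac{s^*}{161}\le\sigma^*_m(r)\le s^*,\qquad s^*:=\min\left\{\Big(\frac{4m}{r\theta^2}\Big)^{1/3},\ \frac1{r\theta},\ \frac2{\ln\theta}\right\}.$$
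*Moreover, let $\theta\to\infty$ with $r=\theta^{-(1-\lambda/2)}$ for a fixed $\lambda\in(0,1)$, and $m=o(\theta^{1-\lambda})$. Then*
$$\sigma_m^*(r)\sim\Big(\frac{4m}{r\theta^2}\Big)^{1/3},$$
*whereas the supremum over Pareto-optimal algorithms with robustness $r$ is asymptotic to $2\sqrt{m/\theta}$.*

For these values of $r$, it takes $\Theta(\theta^{1-\lambda})$ independent samples to match one perfect prediction up to a constant factor.

### 3.3 Extension to $k$-search

In $k$-search the trader holds $k$ units, may sell several at each step, and receives $1$ for each unsold unit. We take the payoff to be the average price per unit. For fixed $k$, the optimal deterministic ratio without predictions is $\Theta(\theta^{-1/(k+1)})$ [LPS09]. In the exponent, one sample is worth exactly one more unit.

**Proposition 3.5.** *For $k$-search with one sample, the supremum of $\sigma$ lies between $\frac{\sqrt3-1}{k}\,\theta^{-1/(k+2)}$ and $3\,\theta^{-1/(k+2)}$.*

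## 4 The Expected Ratio

The obstruction in Theorem 3.1 is a rare event that dominates $\mathbb E[P^*]$. Such events have little effect on $\bar\sigma$. We show that, under this criterion, one sample is almost as useful as the entire distribution.

### 4.1 A near-optimal threshold on the Pareto front

Fix $r\in[\theta^{-1},\theta^{-1/2}]$, write $b=1/r$, and define
$$\Psi_r(y)=\begin{cases}y&\text{if }r\theta\le y<b,\\ b&\text{otherwise.}\end{cases}$$
This threshold satisfies (1), so it is Pareto-optimal. It sends the lowest predictions to the highest permitted threshold.

**Theorem 4.1.** *With one sample, $\bar\sigma(\mathsf A_{\Psi_r})=1/g$, where $g$ is the unique solution in $(1,b]$ of*
$$\frac{2g(g-1)}{2g-1}=\ln\frac{2b-1}{2g-1}+\frac{2(\theta-b)^2}{(b-1)(2\theta-b)} . \tag{4}$$

The next theorem bounds what any further information about the distribution could add.

**Theorem 4.2.** *Let $\gamma$ be the unique solution in $(1,b]$ of*
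$$\gamma=\ln\frac{b-1}{\gamma-1}+\frac{\theta-b}{b-1}. \tag{5}$$
*For every $m$ and $\varepsilon>0$, there is a sampled instance on which every $r$-robust algorithm has expected ratio at most $(1+\varepsilon)/\gamma$. Furthermore,*
$$\gamma\le g<\gamma+\tfrac12\qquad\text{and}\qquad r\theta\le g\le r\theta+\ln\theta+\tfrac32 .$$

The instance does not depend on the algorithm. The bound therefore applies to algorithms that know the distribution, and to random mixtures of $r$-robust algorithms.

For $r=1/\theta$, the threshold $\Psi_r$ is the identity, and (5) defines the optimal randomised competitive ratio of [EFKT01]. Consider $\theta=28$, roughly the price range of the Bitcoin data in [BCPA25]. The deterministic inverse ratio falls from $\sqrt\theta\approx5.29$ to $g\approx3.00$, while $\gamma\approx2.74$.

Non-monotonicity is again essential.

**Proposition 4.3.** *Let $m=1$, $r>1/\theta$ and $c=1/(r\theta)$. Every non-decreasing Pareto-optimal threshold with robustness $r$ has $\bar\sigma\le(3c+r)/4$.*

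This covers the thresholds of [SLHWT21] and [BCPA25]. For $r=\theta^{-(1-\lambda/2)}$ with fixed $\lambda\in(0,1)$ and $\theta\to\infty$, they guarantee at most $(3/4+o(1))c$, while $\Psi_r$ guarantees $(1-o(1))c$.

### 4.2 Dependent predictions

The optimal transport analysis of [BCPA25] fixes the marginals and lets an adversary choose their coupling. In that setting, equality of the marginals gives no worst-case improvement.

**Proposition 4.4.** *For every algorithm with one prediction, there is a joint law of $(P,Y)$ under which $P^*$ and $Y$ have the same law and $\mathsf A(P,Y)\le\theta^{-1/2}P^*$ almost surely.*

*Proof.* For $y\in\{\sqrt\theta,\theta\}$, let $p(y)=(\sqrt\theta,\theta)$ if the algorithm accepts the initial price $\sqrt\theta$ under prediction $y$. Otherwise let $p(y)=(\sqrt\theta,1)$. The ratio is $\theta^{-1/2}$ in both cases. The map $y\mapsto\max p(y)$ acts on a two-point set, so it has a cycle. Take $Y$ uniform on that cycle and $P=p(Y)$. ∎

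## 5 Conclusion

A prediction that is independent of the input can improve a deterministic trader's worst-case guarantee by a polynomial factor. For the ratio of expectations, this improvement competes with consistency and robustness through $cr\sigma^2\theta^2\le4m$. For the expected ratio, almost all the possible improvement is available on the Pareto front.

Two questions remain. Theorem 3.3(b) does not cover $r=1/\theta$, so the best constant in front of $\theta^{-1/3}$ is only located between $\sqrt3-1$ and $4^{1/3}$. Also, our thresholds are not designed to be smooth in the prediction error, and we have not determined the cost of adding that requirement.

# Appendices

## A Organisation and Notation

Appendix B proves the results of Section 3, and Appendix C proves those of Section 4. Throughout, $S(t)=\mathbb P(P^*\ge t)$, so that $\mathbb E[P^*]=\int_0^\theta S$. We use two classical facts.

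- If $U_{(1)}\le\dots\le U_{(m)}$ are the order statistics of $m$ independent uniform variables on $[0,1]$, then $\min_j mU_{(j)}/j$ is uniform on $[0,1]$ [Dan45, Sim86].
- If $N$ is binomial with parameters $(m,x)$, then $\mathbb P(N\ge\lfloor mx\rfloor)\ge1/2$ [KB80].

## B Proofs of Section 3

We begin with the standard reduction to thresholds on increasing sequences, in the form that we need. For $L\ge1$, let $\rho=\theta^{1/L}$ and $x_j=\rho^j$ for $0\le j\le L$. Let $\mathcal I_j=(x_0,\dots,x_j,1,\dots,1)$, of length $L+2$.

**Lemma B.1.** *Let $X$ take values in $[1,\theta]$, and let $P=\mathcal I_j$, where $x_j$ is the largest grid point not exceeding $X$. On the corresponding sampled instance, every $r$-robust algorithm satisfies*
$$\frac{\mathbb E[\mathsf A(P,Y)]}{\mathbb E[P^*]}\le\rho^2\sup_{1\le t\le1/r}\frac{\mathbb E[h(t,X)]}{\mathbb E[X]},\qquad \mathbb E\left[\frac{\mathsf A(P,Y)}{P^*}\right]\le\rho^2\sup_{1\le t\le1/r}\mathbb E\left[\frac{h(t,X)}{X}\right].$$

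*Proof.* Fix the predictions, and let $x_i$ be the payoff on $\mathcal I_L$. Since the algorithm is online and deterministic, its payoff on $\mathcal I_j$ is $h(x_i,x_j)$. If $i\ge1$, robustness on $\mathcal I_{i-1}$ gives $x_{i-1}\le1/r$. Hence $t=\min(x_i,1/r)$ satisfies $t\le x_i\le\rho t$, and the payoff is at most $\rho\,h(t,X)$. Also $P^*\ge X/\rho$. Averaging over the predictions, which are independent of $P$, proves both bounds. ∎

### B.1 Proof of Theorem 3.1

If $c=r$, then $\sigma=c$ and $cr\sigma^2\theta^2=(cr\theta)^2\le1$. Otherwise, choose $u\in(1/c,1/r)$. Choose $v\in(1/r,\theta]$ if $r>1/\theta$, and $v=\theta$ if $r=1/\theta$. Consider
$$P=\begin{cases}(u,1,1)&\text{with probability }1-q,\\ (u,v,\theta)&\text{with probability }q,\end{cases}\qquad q=\sqrt{\frac{u}{mv}}<1 .$$
When all predictions equal $u$, the algorithm accepts the first price. Otherwise its ratio on $(u,1,1)$ would be $1/u<c$.

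For arbitrary predictions, its payoff on $(u,v,\theta)$ is at most $v$. This is trivial if $v=\theta$. If $v<\theta$, rejecting the first two prices would give the ratio $1/v<r$ on $(u,v,1)$.

Thus the payoff exceeds $u$ only if $P^*=\theta$ and some sample equals $\theta$. This event has probability at most $mq^2$, so
$$\sigma\le\frac{u+mq^2v}{q\theta}=\frac{2\sqrt{muv}}{\theta}.$$
Letting $u\to1/c$ and $v\to1/r$ proves the first inequality.

For the second, apply Lemma B.1 with $\mathbb P(X\ge t)=1/t$ on $[1,\theta]$. Then $\mathbb E[h(t,X)]\le2$ and $\mathbb E[X]=1+\ln\theta$. Let $L\to\infty$. ∎

### B.2 Proof of Proposition 3.2

**The guarantee.** Let $a=\theta^{1/3}$, $w=S(a)$ and $\kappa=\sqrt3-1$. With $Z=\min(Y,P^*)$, symmetry gives
$$\mathbb E[(Y-1)\mathbf 1_{\{a\le Y\le P^*\}}]\ge\tfrac12\mathbb E[(Z-1)\mathbf 1_{\{Z\ge a\}}]=\tfrac12(a-1)w^2+\tfrac12\int_a^\theta S^2 .$$
Consequently,
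$$\mathbb E[h(\Phi(Y),P^*)]\ge1+(1-w)(a^2-1)S(a^2)+\tfrac12(a-1)w^2+\tfrac12\int_a^\theta S^2 .$$
Apply $S^2/2\ge zS-z^2/2$, first with $z=\kappa/a$ and then with $z=w/a$:
$$\tfrac12\int_a^{a^2}S^2\ge\frac\kappa a\int_a^{a^2}S-\frac{\kappa^2}2,\qquad \tfrac12\int_{a^2}^{\theta}S^2\ge\frac wa\int_{a^2}^\theta S-\tfrac12(a-1)w^2 .$$
Since $S$ is non-increasing, $(a^2-1)S(a^2)\ge\frac1a\int_{a^2}^\theta S$. Using $\kappa\le1$ and $1-\kappa^2/2=\kappa$, we obtain
$$\mathbb E[h(\Phi(Y),P^*)]\ge\kappa+\frac\kappa a\int_a^\theta S\ge\frac\kappa a\,\mathbb E[P^*]. \tag{6}$$

**Non-decreasing thresholds.** Let $\Phi$ be non-decreasing and $t=\Phi(1)$. A perfectly predicted maximum $x<t$ is rejected. Letting $x\uparrow t$ gives $\sigma\le1/t$, which is also true if $t=1$.

Now take $P=(t,\theta)$ with probability $q=\theta^{-1/2}$, and $P=(1,1)$ otherwise. The expected payoff is at most $1+qt+q^2\theta$, and $\mathbb E[P^*]\ge q\theta$. Hence
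$$\sigma\le\frac2{\sqrt\theta}+\frac t\theta\le\frac2{\sqrt\theta}+\frac1{\sigma\theta},$$
which implies $\sigma\sqrt\theta\le1+\sqrt2$. ∎

### B.3 Analysis of the threshold $\Phi_K$

Fix an admissible target and a parameter $K$ satisfying (2). We repeatedly use
$$sa\le1,\qquad s\theta\le2\sqrt{mab},\qquad r\theta\le a\le\sqrt\theta\le T\le b\le\theta. \tag{7}$$

**Lemma B.2.** *The algorithm $\mathsf A_{\Phi_K}$ is $c$-consistent and $r$-robust.*

*Proof.* The threshold lies in $[r\theta,1/r]$. If it is reached, the ratio is at least $r\theta/\theta=r$. If it is not, then $p^*<1/r$ and the ratio is again at least $r$.

Now suppose that all predictions equal $p^*$. If $p^*<a$, the ratio is at least $1/a=c$. Otherwise $\ell=m$ and $\hat t=\hat R=\min(p^*,b)$. In case (i) of (3), the ratio is at least $b/\theta\ge c$. In case (ii), $Ka\le b$ implies $p^*<Ka$, so the ratio is at least $1/K\ge c$. ∎

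Fix a sampled instance, let $\tau=\Phi_K(Y)$, and put
$$W=\mathbb E[\tau S(\tau)],\qquad \Pi=1+\mathbb E[(\tau-1)S(\tau)] .$$
The expected payoff is at least $\Pi$. We have $\Pi\ge\max(1,W)$, and $\Pi\ge1+(1-c)W$ because $\tau\ge a$. With $q=S(b)$,
$$s\,\mathbb E[P^*]\le1+s\int_a^bS+s\theta q. \tag{8}$$
We shall compare the last two terms with $\Pi$.

Realise the samples as $Y_i=\max\{t\in[1,\theta]:S(t)\ge U_i\}$, for independent uniform variables $U_i$. Then $Y_i\ge t$ if and only if $U_i\le S(t)$. Let $M=\min_j mU_{(j)}/j$, and define
$$\psi(t)=tS(t)\min\{1,mS(t)\}.$$

**Lemma B.3.** *For every $t\in[1,\theta]$ and every event $E$,*
$$S(t)\ge M\hat S(t),\qquad \mathbb E[M\mathbf 1_E]\ge\tfrac12\mathbb P(E)^2,\qquad \mathbb E[M\,t\hat S(t)]\ge\tfrac1{16}\psi(t).$$

*Proof.* If $m\hat S(t)=j\ge1$, then $S(t)\ge U_{(j)}\ge Mj/m$. This proves the first claim. Since $M$ is uniform,
$$\mathbb E[M\mathbf 1_E]=\int_0^1\mathbb P(E,\,M>z)\,dz\ge\int_0^{\mathbb P(E)}(\mathbb P(E)-z)\,dz=\tfrac12\mathbb P(E)^2 .$$
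For the last claim, let $x=S(t)$ and $N=m\hat S(t)$, which is binomial with parameters $(m,x)$.

If $mx\le1$, then $\mathbb P(N\ge1)\ge1-e^{-mx}\ge mx/2$. The second claim gives $\mathbb E[M\hat S(t)]\ge mx^2/8$.

If $mx>1$, then $\lfloor mx\rfloor\ge mx/2$, so $\mathbb P(\hat S(t)\ge x/2)\ge1/2$. The second claim gives $\mathbb E[M\hat S(t)]\ge x/16$. ∎

Let $\alpha_1$ and $\alpha_2$ be the probabilities of cases (i) and (ii) in (3), and let $\alpha=\alpha_1+\alpha_2$.

**Lemma B.4.** *For every $t\in[a,b]$,*
$$W\ge\max\left\{\frac{\psi(t)}{32K},\ \ \frac{Ka\,\alpha_1^2}{2},\ \ \frac{a\,\alpha^2}{2},\ \ \frac{1-\alpha}{3}\,TS(T)\right\}.$$
*In particular, $\Pi\ge a/8$ or $\Pi\ge TS(T)/6$.*

*Proof.* Condition on the order statistics of the $U_i$. This fixes $M$, $\hat S$ and the case of (3), while $I$ is uniform among the subsets of size $\ell$. In case (iv) there are at least two such subsets, so $I$ is early with conditional probability in $[1/3,1/2]$.

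In every case, therefore, $\tau\hat S(\tau)\ge\hat R/K$ with conditional probability at least $1/2$. (In case (iii), $\hat R=0$.) Lemma B.3 gives
$$W\ge\frac{\mathbb E[M\hat R]}{2K}\ge\frac{\psi(t)}{32K}.$$
Next, $\tau S(\tau)\ge MKa$ in case (i), and $\tau S(\tau)\ge Ma$ in cases (i) and (ii). Lemma B.3 gives the second and third bounds. The fourth follows from $\mathbb P(\tau=T)\ge(1-\alpha)/3$. For the final statement, distinguish $\alpha\ge1/2$ from $\alpha<1/2$. ∎

**Lemma B.5.** *We have $s\int_a^bS\le32K\big(s\ln\theta+2\sqrt{b/\theta}\big)\Pi$.*

*Proof.* Let $V=32K\Pi$. Lemma B.4 gives $\psi\le V$ on $[a,b]$, so $S(t)\le V/t+\sqrt{V/(mt)}$ there. Hence
$$\int_a^xS\le V\ln\theta+2\sqrt{Vx/m}\qquad\text{for }x\in[a,b]. \tag{9}$$
The term $sV\ln\theta$ is the first term of the claimed bound. It remains to bound the rest.

**Case 1.** If $\Pi\ge a/8$, apply (9) with $x=b$. By (7),
$$2s\sqrt{Vb/m}\le\frac{4b}\theta\sqrt{aV}\le64\sqrt K\,\frac b\theta\,\Pi\le64K\sqrt{b/\theta}\;\Pi .$$

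**Case 2.** If $\Pi\ge TS(T)/6$, apply (9) with $x=T$. By (7), $s^2T/m\le4abT/\theta^2\le4Kb/\theta$. Since $\Pi\ge1$,
$$2s\sqrt{VT/m}\le2\sqrt{128}\,K\sqrt{b/\theta}\,\sqrt\Pi\le23K\sqrt{b/\theta}\;\Pi .$$
The remaining integral satisfies $s\int_T^bS\le sbS(T)\le6(b/\theta)\Pi$. These two contributions total at most $29K\sqrt{b/\theta}\,\Pi$. ∎

### B.4 Proof of Theorem 3.3

Consistency and robustness follow from Lemma B.2.

**Part (a).** Take $K=1$. Lemma B.5 gives $s\int_a^bS\le128\,\Pi$. We check that $s\theta q\le32\,\Pi$, using Lemma B.4 and (7).

- If $\Pi\ge TS(T)/6$, then $s\theta q\le TS(T)\le6\,\Pi$.
- If $mq>1$, then $s\theta q\le bq=\psi(b)\le32\,\Pi$.
- Otherwise $a\le8\,\Pi$ and $mbq^2=\psi(b)\le32\,\Pi$, so $s\theta q\le2\sqrt{a\cdot mbq^2}\le32\,\Pi$.

Inequality (8) now gives $s\,\mathbb E[P^*]\le161\,\Pi$.

**Part (b): choice of parameters.** Put $\varepsilon=\delta^{1/3}$. We may assume $\varepsilon<1/123$, since otherwise part (a) suffices. Then $\theta\ge r\theta\ge\delta^{-2}>e$. Each of $c$, $s\ln\theta$ and $\sqrt{b/\theta}$ is therefore at most $\delta$.

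Discard samples so that $m=\lceil crs^2\theta^2/4\rceil$, which preserves admissibility. Since $r/c\le r/s\le sr\theta$,
$$\frac{ma}{b}\le\frac rc+\frac{(sr\theta)^2}4\le2\delta .$$
Take $K=\varepsilon^{-2}$. Then $16\le K\le1/\delta\le a$, $T/b\le K\delta\le1$, and
$$2mKa\le4\varepsilon b\le b. \tag{10}$$
In particular, (2) holds.

**Part (b): the last term of (8).** We claim that
$$W\ge(1-26\varepsilon)\,s\theta q. \tag{11}$$
We may assume $W<s\theta q$, so $q>0$. We first show that case (ii) is very likely. The fourth bound of Lemma B.4 gives $W\ge(1-\alpha)Ks\theta q/3$, whence $1-\alpha<3/K\le\varepsilon$.

If some sample reaches $b$, then $\hat R\ge b/m\ge Ka$ and case (i) applies. Thus $\tau S(\tau)\ge Mb\hat S(b)$ always holds, and Lemma B.3 gives $W\ge\psi(b)/16$. Since $b\ge T\ge16s\theta$, our assumption forces $mq<1$. Hence $W\ge mbq^2/16$. Multiplying by $W\ge Ka\alpha_1^2/2$ and using (7),
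$$W^2\ge\frac{K\alpha_1^2}{32}\,mabq^2\ge\frac{K\alpha_1^2}{128}(s\theta q)^2 .$$
It follows that $\alpha_1<12\varepsilon$, and so $\alpha_2\ge1-13\varepsilon$.

We next count the outcomes in which a single high sample sets the threshold. Let $E_i$ be the event that $Y_i\ge b$ and
$$t\cdot\#\{j\ne i:Y_j\ge t\}<mKa\qquad\text{for all }t\in[a,b].$$
The displayed condition is independent of $Y_i$, and it holds whenever case (i) fails. Therefore $\mathbb P(E_i)\ge q\alpha_2$.

On $E_i$, no other sample reaches $b$, by (10). The events $E_i$ are thus disjoint, and $mb\hat S(b)=b$ on each of them. Consider $t\in[a,b)$. If no other sample reaches $t$, then $mt\hat S(t)=t<b$. Otherwise,
$$mt\hat S(t)\le2t\cdot\#\{j\ne i:Y_j\ge t\}<2mKa\le b .$$
So on $E_i$, case (i) applies and $\tau=b$.

Add the contributions of case (ii) and of the events $E_i$. Case (ii) requires $Y_1\ge a$, so $S(a)\ge\alpha_2$. We obtain
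$$W\ge\alpha_2\,aS(a)+mq\alpha_2\cdot bq\ge\alpha_2^2(a+mbq^2)\ge2\alpha_2^2\,q\sqrt{mab}\ge(1-26\varepsilon)\,s\theta q,$$
which proves (11).

**Part (b): conclusion.** From $\Pi\ge1+(1-c)W$ and $c\le\varepsilon$, we get $\Pi\ge(1-27\varepsilon)(1+s\theta q)$. Lemma B.5 gives $s\int_a^bS\le96\varepsilon\,\Pi$. By (8),
$$(1+96\varepsilon)\,\Pi\ge(1-27\varepsilon)\,s\,\mathbb E[P^*],$$
and hence $\Pi\ge(1-123\varepsilon)\,s\,\mathbb E[P^*]$. ∎

### B.5 Proof of Corollary 3.4

The bound $\sigma\le s^*$ follows from Theorem 3.1 and $\sigma(\mathsf A)\le c(\mathsf A)\le1/(r\theta)$. Each of the three terms defining $s^*$ is at least $\theta^{-1/2}$. Thus $(s^*,r,s^*)$ is admissible, and Theorem 3.3(a) applies.

In the asymptotic regime, $mr^2\theta\to0$ and $(\ln\theta)/(r\theta)\to0$. Hence $s^*$ eventually equals its first term, and $s^*r\theta=(4mr^2\theta)^{1/3}\to0$. Theorem 3.3(b) applies with $\delta\to0$.

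For Pareto-optimal algorithms, Theorem 3.1 gives $\sigma\le2\sqrt{m/\theta}$. Conversely, take $c=1/(r\theta)$ and $s=2\sqrt{m/\theta}$. Then $s/c=sr\theta\to0$, so this target is eventually admissible, with $\delta\to0$. ∎

### B.6 Proof of Proposition 3.5

Let $a=\theta^{1/(k+2)}$. For the first unit, apply the rule of Proposition 3.2 for the range $[1,a^3]$ to $\min(Y,a^3)$. By (6), this unit earns at least $(\sqrt3-1)\,\mathbb E[\min(P^*,a^3)]/a$ in expectation. Give the other $k-1$ units the thresholds $a^3,\dots,a^{k+1}$. Whenever $P^*>a^3$, one of them earns at least $P^*/a$. Adding these contributions and dividing by $k$ proves the lower bound.

For the upper bound, run any algorithm with prediction $1$ on $(a^2,a^3,\dots,a^{k+2})$. There are $k+1$ prices, so no unit is sold at some price $a^j$, with $j\ge2$. Replace all later prices by $1$. Present the resulting sequence with probability $q=1/a$, and the all-ones sequence otherwise. The expected payoff is at most
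$$1+qa^{j-1}+q^2a^j\le3a^{j-2},$$
whereas $\mathbb E[P^*]\ge a^{j-1}$. ∎

## C Proofs of Section 4

Here $a=r\theta$ and $b=1/r$, so that $ab=\theta$ and $b\le\theta\le b^2$. Let $D=(b-1)(2\theta-b)$. For a law $F$ and $X\sim F$, define
$$B(t)=\mathbb E\big[\mathbf 1_{\{X\ge t\}}/X\big],\qquad t\in[0,\theta].$$
This function is non-increasing and is constant on $[0,1]$. It satisfies
$$\int_0^\theta B=1,\qquad \mathbb E[h(t,X)/X]=B(1)+(t-1)B(t)\quad\text{for }t\ge1. \tag{12}$$

### C.1 Proof of Theorem 4.1

**The equation.** Let $H(x)$ be the left side of (4) minus its right side, with $x$ in place of $g$. The function $H$ is continuous and strictly increasing on $[1,\infty)$, and $H(1)<0$. For fixed $b$, the quantity $2(\theta-b)^2/D$ is strictly increasing in $\theta\ge b$. At $\theta=b^2$ it equals $2b(b-1)/(2b-1)$. Hence $H(b)\ge0$, with equality only if $\theta=b^2$. This gives the unique root $g\in(1,b]$.

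**Reduction of the support.** For independent $X,Y\sim F$, let
$$Q(F)=\mathbb E[h(\Psi_r(Y),X)/X].$$
On the sequence $(\min(x_j,X))_{0\le j\le L}$, a threshold $t$ earns at most $\rho\,h(t,X)$. Letting $L\to\infty$ shows that $\bar\sigma(\mathsf A_{\Psi_r})=\inf_FQ(F)$.

Move all the mass outside $[a,b)$ to $\theta$. This leaves the law of the threshold $t\in[a,b]$ unchanged. For $x\ge b$, the ratio was $t/x\ge t/\theta$. For $x<a$, it was $1/x>b/\theta\ge t/\theta$. The move therefore does not increase $Q$, and we may assume that $F$ is carried by $[a,b)\cup\{\theta\}$. Then $B$ equals a constant $\beta$ on $[b,\theta]$, and $F(\{\theta\})=\theta\beta$.

**A quadratic lower bound.** Let $\mu(dy)=F(dy)/y$. By (12), the identity $y(y-1)=\int_1^y(2t-1)\,dt$ and Fubini's theorem,
$$Q(F)=B(1)+\int_1^b(2t-1)\int_{[t,b)}B\,d\mu\;dt+(b-1)\theta\beta^2 .$$
The inner integral is the $\mu\otimes\mu$ measure of $\{(y,x):t\le y<b,\ y\le x\}$. By symmetry, it is at least half the measure of $\{t\le\min(x,y)<b\}$, that is, at least $\frac12(B(t)^2-\beta^2)$. Thus
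$$Q(F)\ge J(B):=B(1)+\frac12\int_1^b(2t-1)B(t)^2\,dt+\frac D2\beta^2, \tag{13}$$
with equality if $F$ has no atom in $[a,b)$.

**Minimising $J$.** Let $\nu=(2g-1)/g^2$, and define
$$B_*(t)=\begin{cases}1/g^2&\text{if }0\le t<g,\\ \nu/(2t-1)&\text{if }g\le t<b,\\ \beta_*:=\nu(\theta-b)/D&\text{if }b\le t\le\theta.\end{cases}$$
By (4),
$$\int_g^\theta B_*=\frac\nu2\left(\ln\frac{2b-1}{2g-1}+\frac{2(\theta-b)^2}D\right)=\frac{g-1}g .$$
Therefore $\int_0^\theta B_*=1$, and
$$J(B_*)=\frac1{g^2}+\frac{g(g-1)}{2g^4}+\frac\nu2\cdot\frac{g-1}g=\frac1g .$$
Put $\Delta=B-B_*$. Expanding (13) and dropping the non-negative quadratic terms gives
$$J(B)-J(B_*)\ge\Delta(1)+\int_1^g\frac{2t-1}{g^2}\,\Delta(t)\,dt+\nu\int_g^\theta\Delta .$$
Since $\int_0^\theta\Delta=0$, we have $\int_g^\theta\Delta=-\Delta(1)-\int_1^g\Delta$. Also $1-\nu=\int_1^g2(g-t)g^{-2}\,dt$. The right side above thus equals
$$\int_1^g\frac{2(g-t)}{g^2}\big(\Delta(1)-\Delta(t)\big)\,dt .$$
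This is non-negative, because $B$ is non-increasing and $B_*$ is constant on $[1,g)$. Hence $Q(F)\ge1/g$ for every $F$.

**Tightness.** The point mass at $\theta$ has $Q=1/a$, so $g\ge a$. If $\theta=b^2$, then $g=a=b$ and this law is tight.

Otherwise $g<b$. For small $\varepsilon>0$, let $F_\varepsilon$ consist of three parts:

- the density $2\nu y/(2y-1)^2$ on $[g,b)$;
- a mass $b\big(\nu/(2b-1)-\beta_*\big)$, spread uniformly on $[b-\varepsilon,b)$;
- an atom of mass $\theta\beta_*$ at $\theta$.

The second mass is non-negative, since $D-(2b-1)(\theta-b)=b^2-\theta$. Integration by parts shows that the total mass is $\int_0^\theta B_*=1$. The law $F_\varepsilon$ is carried by $[a,b)\cup\{\theta\}$ and has no atom in $[a,b)$, so (13) is an equality. As $\varepsilon\to0$, its function $B$ converges pointwise and boundedly to $B_*$. Therefore $Q(F_\varepsilon)\to1/g$. ∎

### C.2 Proof of Theorem 4.2

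The function $x\mapsto x-\ln\frac{b-1}{x-1}$ increases from $-\infty$ to $b$ on $(1,b]$. Moreover, $\frac{\theta-b}{b-1}=\frac{b(a-1)}{b-1}\le a\le b$. Thus (5) has a unique solution.

**The hard distribution.** Let $C=(\gamma-1)/\gamma^2$. Give $X$ the density $Cx/(x-1)^2$ on $[\gamma,b]$ and an atom of mass $C\theta/(b-1)$ at $\theta$. Then $B(t)$ equals $1/\gamma^2$ on $[0,\gamma]$, $C/(t-1)$ on $[\gamma,b]$, and $C/(b-1)$ on $[b,\theta]$. By (5), the total mass is $\int_0^\theta B=1/\gamma+C\gamma=1$. For $1\le t\le b$, (12) gives
$$\mathbb E[h(t,X)/X]\le\frac1{\gamma^2}+C=\frac1\gamma .$$
Lemma B.1, with $\rho^2\le1+\varepsilon$, proves the first claim. Applying it to $\mathsf A_{\Psi_r}$ shows that $\gamma\le g$.

**Comparison of the roots.** We use (5), the inequality $2(\theta-b)^2/D\le(\theta-b)/(b-1)$, and then $b\ge\gamma$:
$$H(\gamma+\tfrac12)\ge\ln\frac{b-1}{b-\frac12}+\ln\frac\gamma{\gamma-1}-\frac1{4\gamma}\ge\ln\frac{\gamma}{\gamma-\frac12}-\frac1{4\gamma}\ge\frac1{4\gamma}>0 .$$
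Since $H$ is increasing, $g<\gamma+\frac12$.

We showed $g\ge a$ in Section C.1. If $\gamma\ge2$, then (5) gives $\gamma\le\ln\theta+a$. If $\gamma<2$, then $\gamma<a+1$. In both cases $g\le a+\ln\theta+\frac32$. ∎

### C.3 Proof of Proposition 4.3

By (1) and monotonicity, $\Phi=a$ on $[1,a]$ and $\Phi(\theta)=b$. Fix $x\in[1,a)$, and present the sequences $(x,1,1)$ and $(a,b,\theta)$ with equal probabilities. The expected ratio is
$$\frac1{2x}+\frac a{4\theta}+\frac b{4\theta}.$$
As $x\uparrow a$, this tends to $(3c+r)/4$. ∎
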